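\documentclass[10pt,a4paper]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fP}{\mathfrak{P}}
\DeclareMathOperator{\CH}{CH}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Isom}{Isom}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\hgt}{ht}

\begin{document}
\begin{center}
\textbf{\Large
Stabilizable Plants without Coprime Factorizations:\\
Sharp Size Bounds and Rings with Prescribed Obstructions}
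\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}
Anantharam~\cite{An} found a stabilizable plant over $\Z[\sqrt5 i]$ that has
no coprime factorization. Mori~\cite{Mo} extracted from it a sufficient
condition on a commutative ring for such a plant to exist, and left open the
characterization of the rings over which stabilizable plants have doubly
coprime factorizations. In this paper we replace his condition by a necessary
and sufficient one, and we find the optimal size of the plants that must be
tested. Suppose that the maximal ideal space of the ring is Noetherian of
dimension at most~$d$. If some causal stabilizable plant lacks a doubly coprime
factorization, then one with at most $d$ inputs and at most $d$ outputs has
neither a right- nor a left-coprime factorization. Mori's condition is the
case $d=1$. For every $d\ge1$ we construct a regular domain of dimension~$d$
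over which a $d\times d$ plant fails, although no causal stabilizable plant
with fewer than $d$ inputs or fewer than $d$ outputs does.

The criterion and the upper bound follow from classical results on projective
modules. The main new result is the construction
(Theorem~\ref{T:real}). For any commutative graded ring
$\Z\oplus T_1\oplus\dots\oplus T_d$, it gives a regular Noetherian domain of
dimension at most~$d$ whose projective modules, and hence whose causal
stabilizable plants, are completely classified in terms of that graded ring.
This extends Claborn's theorem on class groups~\cite{Cl} from dimension one to
every dimension.

\section{Preliminaries}
We use the setting of~\cite[\S2]{Mo2}. A \emph{model} consists of a
commutative ring~$\A$ of stable causal transfer functions and a prime ideal
$\cZ$ containing all zerodivisors. The total ring of fractions of $\A$ is~$\F$.
The causal transfer functions form the local ring $\cP=\A_\cZ\subset\F$. The
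identity matrix is written $E$ or~$E_m$.

All plants in this paper are causal. Thus a \emph{plant of size $(m,n)$}, with
$m\ge1$ inputs and $n\ge1$ outputs, is a matrix $P\in\cP^{n\times m}$. It is
\emph{stabilizable} if, for some $C\in\F^{m\times n}$, the matrix $E_n+PC$ is
invertible over~$\F$ and
\[
H(P,C)=\begin{bmatrix}(E_n+PC)^{-1}&-P(E_m+CP)^{-1}\\
C(E_n+PC)^{-1}&(E_m+CP)^{-1}\end{bmatrix}
\]
is over~$\A$. A \emph{right-coprime factorization} is an expression
$P=ND^{-1}$ with $N,D$ over~$\A$ and $XD+YN=E_m$ for some $X,Y$ over~$\A$.
Left-coprime factorizations are defined symmetrically. A plant has a
\emph{doubly coprime factorization} if it has both.

Projective modules are always finitely generated. They have constant rank,
because an idempotent of $\A$ other than $0$ and $1$ would give $1\in\cZ$. We
write $\max\A$ for the space of maximal ideals. If $\max\A$ is Noetherian of
dimension at most~$d$, the following hold \cite[Ch.\,IV, \S\S2--3]{Ba}.
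\begin{itemize}
\item[(S)] (Serre) A projective module of rank greater than $d$ has a direct
summand isomorphic to~$\A$.
\item[(B)] (Bass) A stably free module of rank greater than $d$ is free.
\end{itemize}

\section{Mori's Result and Its Generalization}
\subsection{Mori's Result}
Proposition~3.1 of~\cite{Mo} gives a stabilizable plant without coprime
factorizations under the following hypothesis.
\begin{itemize}
\item[(M)] There are $a,b,a',b'\in\A$ such that $ab=a'b'$, the pair $(a,b)$
generates~$\A$, and $a/a'$ is causal and has no coprime factorization.
\end{itemize}
It holds over $\Z[\sqrt5 i]$ and over the delay ring $\mathbb{R}[x^2,x^3]$.
Both rings have dimension one.

\subsection{A Generalization}
\begin{theorem}\label{T:main}
\textup{(a)} In any model, the following statements are equivalent.
\begin{itemize}
\item[(i)] Some stabilizable plant has neither a right- nor a left-coprime
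factorization.
\item[(ii)] Some stabilizable plant has no doubly coprime factorization.
\item[(iii)] Some projective $\A$-module is not free.
\end{itemize}
\textup{(b)} If $\max\A$ is Noetherian of dimension at most~$d$, the plant in
\textup{(i)} can be chosen with at most $d$ inputs and at most $d$ outputs. In
particular, for $d\le1$, the statements are equivalent to~\textup{(M)}.

\noindent
\textup{(c)} For every $d\ge1$ and every field~$k$, there is a regular
Noetherian domain $\A\supset k$ with $\dim\A=\dim\max\A=d$ such that, for every
choice of~$\cZ$,
\begin{itemize}
\item every stabilizable plant of size $(m,n)$ with $\min(m,n)<d$ has a doubly
coprime factorization;
\item some stabilizable plant of size $(d,d)$ has neither a right- nor a
left-coprime factorization.
\end{itemize}
\end{theorem}

So neither bound in (b) can be lowered, even if the other is dropped. Part~(c)
is a special case of the next theorem. Let
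\[
T=\Z\oplus T_1\oplus\dots\oplus T_d\qquad(d\ge1)
\]
be a commutative ring graded as shown, with $T_i=0$ for $i>d$. Put $U_0=\{1\}$
and $U_r=1+T_1+\dots+T_r$. Elements of positive degree are nilpotent, so $U_d$
is a group under multiplication.

\begin{theorem}\label{T:real}
For every such $T$ and every field~$k$, there are a regular Noetherian domain
$\A\supset k$ of Krull dimension at most~$d$ and an isomorphism invariant
$\gamma(M)\in U_d$ of projective $\A$-modules with these properties.
\begin{itemize}
\item[(i)] $\gamma(\A)=1$ and $\gamma(M\oplus L)=\gamma(M)\gamma(L)$.
\item[(ii)] For every $r\ge0$, $\gamma$ is a bijection from the isomorphism
classes of projective modules of rank~$r$ onto~$U_r$.
\end{itemize}
\end{theorem}

Theorem~\ref{T:real} is proved in Section~\ref{S:constr}. To pass from modules
to plants, we attach to $P$ its graph and two $\A$-modules:
\[
G_P=\begin{bmatrix}E_m\\P\end{bmatrix}\F^m,\qquad
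M_P=G_P\cap\A^{m+n},\qquad L_P=\A^{m+n}/M_P .
\]
The correspondence below goes back to \cite{Su,MA,Qu}. We prove the form that
we need, including causality and zerodivisors.

\begin{proposition}\label{P:dict}
Let $P$ be a plant of size $(m,n)$.
\begin{itemize}
\item[(i)] $P$ is stabilizable if and only if $G_P=e\F^{m+n}$ for an idempotent
matrix $e$ over~$\A$. In that case $M_P$ and $L_P$ are projective of ranks $m$
and~$n$, and $M_P\oplus L_P\cong\A^{m+n}$.
\item[(ii)] A stabilizable $P$ has a right-coprime factorization if and only if
$M_P$ is free, and a left-coprime factorization if and only if $L_P$ is free.
\item[(iii)] If $M,L$ have ranks $m,n\ge1$ and $M\oplus L\cong\A^{m+n}$, then
$M\cong M_P$ and $L\cong L_P$ for some stabilizable plant~$P$ of size $(m,n)$.
\item[(iv)] Condition \textup{(M)} holds if and only if some stabilizable plant
of size $(1,1)$ has no coprime factorization.
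\end{itemize}
\end{proposition}

\begin{proof}
(i) The idempotents over $\F$ with image $G_P$ are the matrices
\begin{equation}\label{E:e}
e=\begin{bmatrix}X&Y\\PX&PY\end{bmatrix},\qquad X+YP=E_m .
\end{equation}
If $C$ stabilizes $P$, take $X=(E_m+CP)^{-1}$ and $Y=XC$. Then
\begin{equation}\label{E:H}
H(P,C)=\begin{bmatrix}E_n-PY&-PX\\Y&X\end{bmatrix},
\end{equation}
so $e$ is over~$\A$.

Conversely, let $e$ in (\ref{E:e}) be over~$\A$. Let a bar denote reduction to
the residue field $K$ of~$\cP$. We first prove the following.
\begin{itemize}
\item[$(*)$] Fix a minor $\Delta$. If $\Delta(e_0)\ne0$ for some idempotent
$e_0$ over $K$ whose image is the graph of~$\bar P$, then $e$ can be chosen
over $\A$ with $\Delta(e)\notin\cZ$.
\end{itemize}
For every $W$ over $\A$, the matrix $e+eW(E-e)$ is an idempotent with the same
image as~$e$. Consider $\Delta(\bar e+\bar eW(E-\bar e))$ as a polynomial over
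$K$ in the entries of~$W$. Its value at $W=e_0$ is $\Delta(e_0)$, because
$\bar ee_0=e_0$ and $e_0\bar e=\bar e$. Each entry of $W$ multiplies a matrix
of rank at most one, so the polynomial has degree at most one in each variable.
It is therefore nonzero at some matrix of zeros and ones. This proves~$(*)$.

Apply $(*)$ with $e_0=\left[\begin{smallmatrix}E&0\\ \bar P&0\end{smallmatrix}\right]$
to obtain $\det X\notin\cZ$, and put $C=X^{-1}Y$. Then $E_m+CP=X^{-1}$ and
(\ref{E:H}) holds, so $C$ stabilizes~$P$. Finally $M_P=e\A^{m+n}$ and
$L_P\cong(E-e)\A^{m+n}$.

(ii) Let $P=ND^{-1}$ with $XD+YN=E_m$. Each $w\in M_P$ is uniquely
$\left[\begin{smallmatrix}D\\N\end{smallmatrix}\right]\xi$ with $\xi\in\F^m$,
and $\xi=[X\ Y]w\in\A^m$. So $M_P$ is free. Conversely, a basis matrix
$\left[\begin{smallmatrix}D\\N\end{smallmatrix}\right]$ of the direct summand
$M_P$ is left invertible over~$\A$. Its columns span $G_P$ over~$\F$, so $D$ is
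invertible over $\F$ and $N=PD$.

A left-coprime factorization $P=\tilde D^{-1}\tilde N$ gives a surjection
$[-\tilde N\ \tilde D]:\A^{m+n}\to\A^n$ with kernel~$M_P$. So $L_P$ is free.
Conversely, any such surjection vanishes on $G_P$ and thus equals
$\tilde D[-P\ E_n]$. Surjectivity makes $\tilde D$ invertible over~$\F$, and we
obtain a left-coprime factorization.

(iii) Identify $M\oplus L$ with $\A^{m+n}$. Over the local ring $\cP$, the
summand $M\otimes\cP$ is free, and its basis matrix has an invertible
$m\times m$ minor. After permuting the coordinates and changing the basis, this
matrix is $\left[\begin{smallmatrix}E_m\\P\end{smallmatrix}\right]$ with $P$
over~$\cP$. Apply (i) to the projection onto $M$ along~$L$.

(iv) Under (M), let $p=a/a'$ and $xa+yb=1$. Then $pb=b'$, so $X=yb$ and $Y=xa'$
give a matrix (\ref{E:e}) over~$\A$. Hence $p$ is stabilizable, as shown
in~\cite{Mo}. Conversely, let $p$ be stabilizable without a coprime
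factorization. Apply $(*)$ with
$e_0=\left[\begin{smallmatrix}1\\ \bar p\end{smallmatrix}\right][1-\bar p\ \ 1]$
to obtain $Y\notin\cZ$. Then $(a,b,a',b')=(pY,X,Y,pX)$ satisfies~(M).
\end{proof}

\begin{proposition}\label{P:class}
Let $\A$ and $\gamma$ be as in Theorem~\ref{T:real}, with any~$\cZ$. For a
stabilizable plant $P$ of size $(m,n)$, put $u(P)=\gamma(M_P)$.
\begin{itemize}
\item[(i)] The values of $u(P)$ are exactly the $u\in U_m$ with
$u^{-1}\in U_n$.
\item[(ii)] If $u(P)=1$, then $P$ has a doubly coprime factorization. Otherwise
it has neither a right- nor a left-coprime factorization.
\item[(iii)] For two such plants, $u(P)=u(P')$ if and only if some matrix in
$\mathrm{GL}_{m+n}(\A)$ maps $G_P$ onto~$G_{P'}$.
\end{itemize}
\end{proposition}

\begin{proof}
By Theorem~\ref{T:real}, a projective module is free exactly when its invariant
is~$1$. Also $\gamma(L_P)=u(P)^{-1}$. This gives (ii) and the necessity in~(i).
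Given $u$ as in (i), choose $M,L$ of ranks $m,n$ with invariants $u,u^{-1}$.
Then $M\oplus L$ is free and Proposition~\ref{P:dict}(iii) applies. If
$u(P)=u(P')$, then $M_P\cong M_{P'}$ and $L_P\cong L_{P'}$, and these
isomorphisms combine to the matrix in~(iii). Conversely, such a matrix maps
$M_P$ onto~$M_{P'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
(a) Clearly (i) implies (ii), and (ii) implies (iii) by
Proposition~\ref{P:dict}. For the remaining implication it is enough to find
two nonfree modules $M,L$ with $M\oplus L$ free. Let $M$ be nonfree and
projective. If $M$ is not stably free, take for $L$ any complement of $M$ in a
free module of finite rank.

If $M$ is stably free, we use the observation of Gabel and Lam that some power
of $M$ is free (see \cite[Ch.\,I]{La}). Here is a proof. Replace $M$ by the last
nonfree module in the sequence $M,M\oplus\A,M\oplus\A^2,\dots$. Then
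$M\oplus\A\cong\A^{m+1}$ with $m\ge1$, and by induction
$M^t\oplus\A\cong\A^{mt+1}$. Since $M$ has positive rank at every maximal
ideal, the entries of an idempotent matrix with image $M$ generate~$\A$. So
some $M^s$ maps onto~$\A$, and $M^s\cong M'\oplus\A$ with $M'$ stably free. Thus
$M^{s+t}\cong M'\oplus\A^{mt+1}$ is free for large~$t$. Let $l\ge2$ be the least
positive integer with $M^l$ free, and take $L=M^{l-1}$.

(b) Among pairs of nonfree modules $M,L$ with free sum of finite rank, choose
one whose ranks $m,n$ have the least sum. Suppose that $m>d$. By (S),
$M\cong M'\oplus\A$, and $M'$ is not free. The module $M'\oplus L$ is stably
free of rank $m+n-1>d$, so it is free by~(B). This contradicts minimality.
Hence $m\le d$, and likewise $n\le d$. Now apply
Proposition~\ref{P:dict}(ii)--(iv).

(c) Apply Theorem~\ref{T:real} with $T_d=\Z/2\Z$ and $T_i=0$ for $0<i<d$. Then
$U_r=\{1\}$ for $r<d$, while $U_d\ne\{1\}$. Both assertions about plants follow
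from Proposition~\ref{P:class}. Part (b) then excludes $\dim\max\A<d$. So
$d\le\dim\max\A\le\dim\A\le d$.
\end{proof}

We now compare these statements with earlier ones. The case $d=0$ of (b) is
Sule's theorem \cite[Theorem~3]{Su}. Quadrat~\cite{Qu} showed that stabilizable
plants over projective-free domains have doubly coprime factorizations, and we
regard the equivalence of (ii) and (iii) in (a) as essentially known. For
$d=1$, Theorem~\ref{T:real} gives a Dedekind domain with class group~$T_1$,
which is Claborn's theorem~\cite{Cl}. Claborn and Fossum~\cite{CF} studied
higher class groups, which concern cycles rather than the isomorphism classes
of projective modules.

The closest examples in higher dimension known to us are those of
Swan~\cite{Sw}. He obtained, from vector bundles on finite complexes, rings
whose projective modules of low rank are free. In particular, for
$d\equiv2\pmod4$, he found a Noetherian ring of dimension $d$ whose nonfree
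projective modules exist and all have rank~$d$. Such a module $M$ has
$M\oplus\A$ free, so the failure is already visible in a single-output plant.
In (c) it is invisible until the plant has both $d$ inputs and $d$ outputs.

Two choices of $T$ illustrate Theorem~\ref{T:real}.

\begin{example}\label{Ex:1}
Let $G$ be any abelian group. Take $T_d=G$ and $T_i=0$ for $0<i<d$. All
projective modules of rank less than $d$ are free, and those of each rank
$r\ge d$ are classified by~$G$. For $m,n\ge d$, the stabilizable plants of size
$(m,n)$ fall into classes indexed by~$G$, in the sense of
Proposition~\ref{P:class}(iii). Only the zero class has coprime factorizations.
Anantharam's ring has this structure with $d=1$ and $G=\Z/2\Z$.
\end{example}

\begin{example}\label{Ex:2}
Every size $(m,n)$ is the first to fail in some model. Put $g=\gcd(m,n)$ and
$t=(m+n)/g$, and let
\[
T=\Z\oplus\C h\oplus\dots\oplus\C h^{t-1}\subset\C[h]/(h^t),\qquad\deg h=g .
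\]
The resulting domain has dimension at most $m+n-g$. We claim that a
stabilizable plant of size $(m',n')$ without coprime factorizations exists
exactly when
\[
\alpha:=\lfloor m'/g\rfloor\ge1,\qquad\beta:=\lfloor n'/g\rfloor\ge1,\qquad
\alpha+\beta\ge t .
\]
By Proposition~\ref{P:class}, we need nonconstant polynomials $u,v\in\C[h]$
with constant term~$1$, of degrees at most $\min(\alpha,t-1)$ and
$\min(\beta,t-1)$, such that $uv\equiv1\pmod{h^t}$. Nonconstancy requires
$\alpha,\beta\ge1$. If $\alpha+\beta<t$, then $uv=1$ in $\C[h]$, which is
impossible. If all three inequalities hold, write $t=\alpha'+\beta'$ with
$1\le\alpha'\le\alpha$ and $1\le\beta'\le\beta$, and factor $1-h^t$ into
polynomials of degrees $\alpha'$ and~$\beta'$. This proves the claim. In
particular, the size $(m,n)$ fails, while every stabilizable plant with
$m'+n'<m+n$ has a doubly coprime factorization.
\end{example}

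\section{Chern Classes and Construction of the Models}\label{S:constr}
In this section we prove Theorem~\ref{T:real}, with $k$ and $T$ fixed. Starting
from~$k$, we repeatedly adjoin a generic idempotent, a generic isomorphism, or
a generic solution of a Bezout equation. Chern classes with values in $T$
survive each step and prevent unwanted isomorphisms. Iterating generic
constructions while preserving an invariant is the method of Merkurjev's
construction of fields~\cite{Me}. The first and third steps use Jouanolou's
device~\cite{Jo} of replacing a variety by an affine torsor over it.

\subsection{Chern Classes}
Varieties are integral and defined over~$k$. We use the following facts about
the Chow ring $\CH(X)$ of a smooth variety, graded by codimension. See
\cite[Ch.\,1, 3, 8 and Example~14.6.6]{Fu}, and \cite[\S52]{EKM} for torsors.
\begin{itemize}
\item[(C1)] $\CH$ is contravariant for all morphisms of smooth varieties. A
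vector bundle $M$ has a total Chern class $c(M)=1+c_1(M)+\cdots$. It commutes
with pullback, is multiplicative on direct sums, equals $1$ on trivial bundles,
and has no terms of degree above the rank.
\item[(C2)] For a proper closed subset $Y\subset X$, the restriction
$\CH(X)\to\CH(X\setminus Y)$ is onto. Its kernel is spanned by the classes of
subvarieties of~$Y$.
\item[(C3)] Pullback to a vector bundle, or to a torsor under a vector bundle,
is an isomorphism.
\item[(C4)] Let $M$ have rank~$r$, let $\pi:\mathbb P(M)\to X$ be its bundle of
lines, and let $\zeta=c_1(\mathcal O(1))$. Then $1,\zeta,\dots,\zeta^{r-1}$ is
a basis of $\CH(\mathbb P(M))$ over $\CH(X)$. The class $\pi_*\zeta^j$ is the
component of degree $j-r+1$ of $c(M)^{-1}$.
\item[(C5)] Let $\Gr$ be the Grassmannian of $r$-planes in $k^{r+d}$. The
$\CH(X)$-algebra $\CH(X\times\Gr)$ is generated by the Chern classes
$s_1,\dots,s_r$ of the tautological subbundle and $q_1,\dots,q_d$ of the
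quotient bundle. Its relations are the homogeneous components of
$(1+\sum s_i)(1+\sum q_j)=1$.
\end{itemize}
The next lemma is a standard computation with degeneracy loci;
compare~\cite{Pr}.

\begin{lemma}\label{L:isom}
Let $M,L$ be vector bundles of rank $r\ge1$ on a smooth variety~$X$. The
pullback $\CH(X)\to\CH(\Isom(M,L))$ is onto. Its kernel is the ideal $J$
generated by the classes $c_i(L)-c_i(M)$.
\end{lemma}

\begin{proof}
Let $V$ be the total space of $\Hom(M,L)$, and identify $\CH(V)$ with $\CH(X)$
by~(C3). Then $\Isom(M,L)=V\setminus Y$, where $Y$ is the locus of singular
maps. Surjectivity follows from~(C2). The kernel contains $J$, because $M$ and
$L$ become isomorphic on $V\setminus Y$.

Let $\pi:W=V\times_X\mathbb P(M)\to V$ be the projection. Let
$\tilde Y\subset W$ consist of the pairs $(\varphi,\ell)$ with
$\varphi(\ell)=0$. Over $\mathbb P(M)$, the space $W$ is a vector bundle, and
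$\tilde Y$ is the kernel of a surjective bundle map
$W\to L\otimes\mathcal O(1)$. By (C3), every class on $\tilde Y$ is the
restriction of a class $\beta$ on~$W$. Its pushforward to $W$ is
$\beta\,c_r(L\otimes\mathcal O(1))$.

A singular matrix over a field annihilates a line defined over that field.
Applying this at generic points, we see that every subvariety of $Y$ is the
birational image of a subvariety of~$\tilde Y$. By (C2), (C4) and the projection
formula, the kernel is therefore generated by the classes
\[
\pi_*\bigl(\zeta^jc_r(L\otimes\mathcal O(1))\bigr)
=\sum_{l=0}^rc_l(L)\,\pi_*\zeta^{j+r-l},\qquad0\le j<r .
\]
The right side is the component of degree $j+1$ of $c(L)c(M)^{-1}$. It lies in
the homogeneous ideal $J$, since $c(L)c(M)^{-1}=1+(c(L)-c(M))c(M)^{-1}$.
\end{proof}

We need Chern classes over certain rings that are not finitely generated. Call
a ring homomorphism $R\to R'$ \emph{tame} if it is flat and $S\otimes_RR'$ is a
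domain or zero for every $R$-algebra $S$ that is a domain. By flatness it is
enough to test fields~$S$. Tameness is preserved by base change, by
composition, and by taking the union of a chain of targets. A flat map from a
domain to a nonzero ring is injective. Taking $S=R/\fp$, we get for a tame map
and a prime $\fp\subset R$:
\begin{equation}\label{E:tame}
\text{either $\fp R'=R'$, or $\fp R'$ is a prime ideal contracting to $\fp$.}
\end{equation}

\begin{definition}
A \emph{chart} of a $k$-algebra $R$ is a subalgebra $B$ that is a finitely
generated smooth domain over~$k$, with $B\to R$ tame. We call $R$
\emph{admissible} if each finite subset lies in a chart. Then $R$ is a domain,
and it is the directed union of its charts. We put
\[
\CH(R)=\varinjlim_B\CH(\Spec B).
\]
A \emph{marked ring} is an admissible $R$ together with a graded ring
homomorphism $\theta:\CH(R)\to T$.
\end{definition}

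A projective $R$-module is the image of an idempotent matrix over some chart.
An isomorphism between two such modules is defined over a larger chart. Hence
$c(M)\in\CH(R)$ is well defined, and we set
\[
\gamma(M)=\theta(c(M)).
\]
By (C1), $\gamma$ is multiplicative, $\gamma(R)=1$, and $\gamma(M)\in U_r$ when
$M$ has rank~$r$.

If $R\subset R'$ is a tame inclusion of admissible algebras, every chart of $R$
is a chart of~$R'$. This gives a map $\CH(R)\to\CH(R')$. We call $(R',\theta')$
an \emph{extension} of $(R,\theta)$ if $\theta$ is the composite of this map
with~$\theta'$. Extensions preserve ranks and~$\gamma$. The union of a chain of
extensions is again an extension of each member: the charts of the members are
cofinal among the charts of the union, and their maps to $T$ are compatible.

\subsection{Construction of the Models}
All three steps have the same form. Let $(R,\theta)$ be a marked ring and $B_0$
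a chart. Let $\Gamma\ne0$ be a finitely generated smooth tame $B_0$-algebra. For
the charts $B\supset B_0$, put
\begin{equation}\label{E:step}
R'=R\otimes_{B_0}\Gamma,\qquad B'=B\otimes_{B_0}\Gamma .
\end{equation}
Since $B_0\to\Gamma$ is injective and $R$ is flat over $B_0$, we have
$R\subset R'$. The maps $R\to R'$, $B\to B'$ and $B'\to R'$ are tame by base
change. So each $B'$ is a finitely generated smooth domain that embeds in~$R'$.
Thus $R'$ is admissible, and the $B'$ are cofinal among its charts. To make
$R'$ an extension of $(R,\theta)$, it remains to extend $\theta$ from
$\CH(\Spec B)$ to $\CH(\Spec B')$, compatibly in~$B$.

\begin{proposition}\label{P:steps}
Let $(R,\theta)$ be a marked ring. Each of the following tasks can be carried
out in an extension~$R'$.
\begin{itemize}
\item[(i)] Given $r\ge1$ and $u\in U_r$, obtain a projective $R'$-module $M$ of
rank $r$ with $\gamma(M)=u$.
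\item[(ii)] Given projective $R$-modules $M,L$ of the same positive rank with
$\gamma(M)=\gamma(L)$, obtain $M\otimes_RR'\cong L\otimes_RR'$.
\item[(iii)] Given a chart $B_0$ and a prime $\fp\subset B_0$ with $\hgt\fp>d$,
obtain $\fp R'=R'$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $I$ be the affine scheme of idempotent $(r+d)\times(r+d)$ matrices of
rank~$r$. Sending an idempotent to its image makes $I$ a torsor over $\Gr$ under
$\Hom(\mathcal Q,\mathcal S)$, where $\mathcal S$ and $\mathcal Q$ are the
tautological subbundle and quotient bundle. So $I$ is smooth and geometrically
integral. Use (\ref{E:step}) with any chart $B_0$ and $\Gamma=B_0\otimes_kk[I]$.
By (C3) and (C5), $\CH(\Spec B')$ is obtained from $\CH(\Spec B)$ by adjoining
the $s_i$ and $q_j$ with the relations in~(C5). Send $s_i$ to the component of
degree $i$ of~$u$, and $q_j$ to the component of degree $j$ of $u^{-1}\in U_d$.
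This respects the relations and is compatible in~$B$. The image $M$ of the
generic idempotent is the pullback of $\mathcal S$, so $\gamma(M)=u$.

(ii) Choose a chart $B_0$ over which $M$ and $L$ are defined. The scheme
$\Isom(M,L)$ over $\Spec B_0$ is locally a product with $\mathrm{GL}_r$, where
$r$ is the rank. So it is affine and smooth, with geometrically integral
fibres. Let $\Gamma$ be its coordinate ring. By Lemma~\ref{L:isom},
$\CH(\Spec B')$ is the quotient of $\CH(\Spec B)$ by the ideal generated by the
$c_i(L)-c_i(M)$. The map $\theta$ kills these classes by hypothesis. It
therefore factors uniquely through the quotient, and uniqueness gives
compatibility in~$B$.

(iii) Write $\fp=(f_1,\dots,f_s)$ and let
\[
\Gamma=B_0[t_1,\dots,t_s]/(f_1t_1+\dots+f_st_s-1).
\]
Its spectrum is a torsor over the nonempty open set $\Spec B_0\setminus V(\fp)$,
under the kernel of the surjection $(f_1,\dots,f_s):\mathcal O^s\to\mathcal O$.
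So $\Gamma$ is nonzero, smooth and tame, and $\fp R'=R'$. By (C2) and (C3),
$\CH(\Spec B')$ is the quotient of $\CH(\Spec B)$ by the span of the classes
$[V(\fq)]$, where $\fq$ runs over the primes of $B$ containing~$\fp$. As in
(ii), it suffices to show that $\theta$ kills each of them. In view of
(\ref{E:tame}) there are two cases.

Suppose that $\fq R=R$. Then $\fq B_1=B_1$ for some chart $B_1\supset B$. The
map $\Spec B_1\to\Spec B$ factors through the complement of $V(\fq)$. Hence
$[V(\fq)]$ is already zero in $\CH(R)$.

Suppose that $\fP=\fq R$ is a prime contracting to~$\fq$, and put
$\fq_0=\fq\cap B_0\supset\fp$. The local ring $R_\fP$ is faithfully flat over
$B_\fq$ and flat over $(B_0)_{\fq_0}$. So $B_\fq$ is flat over $(B_0)_{\fq_0}$.
Going down gives $\hgt\fq\ge\hgt\fq_0\ge\hgt\fp>d$. Thus $[V(\fq)]$ has degree
greater than~$d$, and $T$ vanishes in that degree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:real}]
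Start from $R_0=k$, marked by $\CH(k)=\Z\subset T$. Given $R_j$, well-order all
of its tasks in Proposition~\ref{P:steps}. They form a set, since modules can
be represented by idempotent matrices. A task for $R_j$ remains a task in every
extension. Carry them out by transfinite recursion, taking unions at limit
stages, and call the result $R_{j+1}$. Put
\[
\A=\bigcup_{j\ge0}R_j .
\]
This is a marked ring, so it is a domain and $\gamma$ satisfies~(i).

Every $u\in U_r$ is the invariant of a module of rank $r$, by the tasks of
type~(i). Two projective $\A$-modules with the same rank and invariant come
from some $R_j$, where they also have the same rank and invariant. They become
isomorphic over $R_{j+1}$. This proves~(ii), the case of rank zero being
trivial.

It remains to prove the assertions about the ring. Let $\mathcal B$ be the
directed family of all charts of all the~$R_j$. Its members are charts of $\A$,
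and their union is~$\A$. If $\fP$ is a prime of $\A$ and $B\in\mathcal B$, then
$(\fP\cap B)\A\ne\A$. So the tasks of type (iii) give $\hgt(\fP\cap B)\le d$. A
finite strict chain of primes of $\A$ contracts to a strict chain in a large
enough $B\in\mathcal B$. Therefore $\dim\A\le d$.

Fix a prime $\fP$. By (\ref{E:tame}), the ideals $(\fP\cap B)\A$ with
$B\in\mathcal B$ are prime. They form a directed family with union~$\fP$. Since
$\dim\A\le d$, this family has a largest member. Hence
\[
\fP=\fp\A,\qquad\fp=\fP\cap B,
\]
for some $B\in\mathcal B$, and $\fP$ is finitely generated. A ring whose primes
are all finitely generated is Noetherian, by Cohen's theorem
\cite[Theorem~3.4]{Ma}.

Finally, $\A_\fP$ is flat over the regular local ring $B_\fp$, and $\fp$
generates its maximal ideal. A regular system of parameters of $B_\fp$ is thus a
regular sequence generating the maximal ideal of $\A_\fP$. So $\A_\fP$ is
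regular.
\end{proof}

\noindent\textbf{Example~\ref{Ex:1} (continued)}\quad
The failing plants can be written down. Let $\cZ=0$ and $0\ne g\in G$. The task
$(r,u)=(d,1+g)$ adjoins a generic idempotent
\[
e=\begin{bmatrix}e_{11}&e_{12}\\e_{21}&e_{22}\end{bmatrix}
\]
of rank $d$, with $d\times d$ blocks. We have $k[I]\subset\A$, so
$\det e_{11}\ne0$. By (\ref{E:e}) and (\ref{E:H}), the plant
$P=e_{21}e_{11}^{-1}$ is stabilized by $C=e_{11}^{-1}e_{12}$. Since
$u(P)=1+g\ne1$, it has neither a right- nor a left-coprime factorization. For
$d=1$, the equations of $I$ are $e_{11}e_{22}=e_{12}e_{21}$ and
$e_{11}+e_{22}=1$, which are the relations in~(M).

\section{Concluding Remarks}
Theorem~\ref{T:main} characterizes the rings asked for in~\cite{Mo}. When
$\max\A$ is Noetherian of dimension at most~$d$, it reduces the question to
plants with at most $d$ inputs and at most $d$ outputs, and both bounds are
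optimal for every $d\ge1$. Theorem~\ref{T:real} shows that the obstructions to
coprime factorization can be prescribed by an arbitrary commutative graded ring
$\Z\oplus T_1\oplus\dots\oplus T_d$.

Our domains are infinite unions of smooth algebras. We do not claim that they
are finitely generated over a field, or that they describe a physical class of
systems. Whether Theorem~\ref{T:main}(c) holds for every $d$ with a finitely
generated algebra is left open. So is the least dimension in which a given
size is the first to fail as in Example~\ref{Ex:2}.

\begin{thebibliography}{99}\small
\bibitem{An} V.~Anantharam, On stabilization and the existence of coprime
factorizations, \emph{IEEE Trans. Automat. Control} 30 (1985), 1030--1031.
\bibitem{Ba} H.~Bass, \emph{Algebraic $K$-Theory}, Benjamin, 1968.
\bibitem{Cl} L.~Claborn, Every abelian group is a class group,
\emph{Pacific J. Math.} 18 (1966), 219--222.
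\bibitem{CF} L.~Claborn and R.~Fossum, Generalizations of the notion of class
group, \emph{Illinois J. Math.} 12 (1968), 228--253.
\bibitem{EKM} R.~Elman, N.~Karpenko and A.~Merkurjev, \emph{The Algebraic and
Geometric Theory of Quadratic Forms}, Amer. Math. Soc., 2008.
\bibitem{Fu} W.~Fulton, \emph{Intersection Theory}, 2nd ed., Springer, 1998.
\bibitem{Jo} J.-P.~Jouanolou, Une suite exacte de Mayer--Vietoris en
$K$-th\'eorie alg\'ebrique, in \emph{Algebraic $K$-Theory I}, Lecture Notes in
Math. 341, Springer, 1973, 293--316.
\bibitem{La} T.~Y.~Lam, \emph{Serre's Problem on Projective Modules}, Springer,
2006.
\bibitem{Ma} H.~Matsumura, \emph{Commutative Ring Theory}, Cambridge Univ.
Press, 1986.
\bibitem{Me} A.~S.~Merkurjev, Simple algebras and quadratic forms,
\emph{Math. USSR-Izv.} 38 (1992), 215--221.
\bibitem{Mo} K.~Mori, Feedback stabilization over commutative rings with no
right-/left-coprime factorizations, arXiv:math/9908088.
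\bibitem{Mo2} K.~Mori, A parameterization of stabilizing controllers over
commutative rings, arXiv:math/9908087.
\bibitem{MA} K.~Mori and K.~Abe, Feedback stabilization over commutative rings:
further study of the coordinate-free approach, arXiv:math/9902124.
\bibitem{Pr} P.~Pragacz, Enumerative geometry of degeneracy loci,
\emph{Ann. Sci. \'Ecole Norm. Sup.} 21 (1988), 413--454.
\bibitem{Qu} A.~Quadrat, The fractional representation approach to synthesis
problems: an algebraic analysis viewpoint. Part II: internal stabilization,
\emph{SIAM J. Control Optim.} 42 (2003), 300--320.
\bibitem{Su} V.~R.~Sule, Feedback stabilization over commutative rings: the
matrix case, \emph{SIAM J. Control Optim.} 32 (1994), 1675--1695.
\bibitem{Sw} R.~G.~Swan, Topological examples of projective modules,
\emph{Trans. Amer. Math. Soc.} 230 (1977), 201--234.
\end{thebibliography}
\end{document}
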